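# Minimax ergodic control in a single product manufacturing system

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider long-run average production planning for one product, with a convex production cost and a convex, coercive inventory cost of polynomial growth. The demand rate is a bounded function of a stationary Markov process. Only its range, its mean and a positive lower bound for the spectral gap are known, and the capacity exceeds the mean demand. We prove that this problem has a saddle point. A two-state chain is a worst demand process, and one production policy, built from the Bellman equation of that chain, guarantees its optimal cost against every process in the class. Neither reversibility nor a finite state space is required. When there is no production cost and the peak demand exceeds the capacity, the policy is a hedging point rule, and we give its level and value explicitly.

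2020 Mathematics Subject Classification. Primary 93E20, Secondary 90B30, 60J25.

## 1 Introduction

Our subject is the pair of first order equations

$$\lambda=H_j(v_j'(x))+\gamma\,(\bar v(x)-v_j(x))+h(x),\qquad x\in\mathbb R,\ j=0,1, \tag{1}$$

where

$$H_j(w)=\min_{0\le p\le k_j}\{c(p)+(p-z_j)w\},\qquad \bar v=\pi_0v_0+\pi_1v_1 .$$

The constants $\gamma,\pi_0,\pi_1$ are positive, $\pi_0+\pi_1=1$, and we solve for $(v_0,v_1,\lambda)$.

To describe the manufacturing system, let $Y(t)$ be a random process in $[0,1]$. The demand rate and the capacity are

$$z(t)=(1-Y(t))z_0+Y(t)z_1,\qquad k(t)=(1-Y(t))k_0+Y(t)k_1 .$$

The choice $k_0=k_1$ gives a reliable machine with random demand, and $z_0=z_1$ gives an unreliable machine with constant demand. The inventory level satisfies

$$\dot x(t)=p(t)-z(t),\qquad x(0)=x,\qquad 0\le p(t)\le k(t). \tag{2}$$

A *policy* specifies the production rate $p(t)$ as a progressively measurable functional of the path of $Y$. Its cost is

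$$J(p,Y:x)=\limsup_{T\to\infty}\frac1T\,E\int_0^T\{h(x(t))+c(p(t))\}\,dt .$$

Let $Y^*$ be the stationary chain on $\{0,1\}$ that jumps from $0$ to $1$ at rate $\gamma\pi_1$ and back at rate $\gamma\pi_0$. Then (1) is the Bellman equation for $Y=Y^*$.

We shall not suppose that the law of $Y$ is known. Let $\mathcal D$ be the class of right-continuous processes $Y$ in $[0,1]$ with the following two properties:

- $EY(t)=\pi_1$ for every $t\ge0$;
- $Y(t)=f_t(Z(t))$, where the $f_t$ are measurable and $Z$ is a Markov process such that, for all square integrable $g_1(Z(s))$ and $g_2(Z(t))$,

$$|\mathrm{Cov}(g_1(Z(s)),g_2(Z(t)))|\le e^{-\gamma|t-s|}\{\mathrm{Var}\,g_1(Z(s))\ \mathrm{Var}\,g_2(Z(t))\}^{1/2}. \tag{3}$$

Condition (3) is what we mean by a spectral gap of at least $\gamma$. The state space of $Z$ is arbitrary, and $Z$ need not be observable, reversible or time-homogeneous. For a finite irreducible chain in equilibrium with generator $A$, condition (3) holds if $\gamma$ is at most the least positive eigenvalue of $-(A+A^*)/2$. Here $A^*$ is the adjoint in $L^2$ of the equilibrium distribution. In particular $Y^*\in\mathcal D$.

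The aim of this paper is to prove that

$$\min_p\ \sup_{Y\in\mathcal D}J(p,Y:x)=\max_{Y\in\mathcal D}\ \inf_pJ(p,Y:x)=\lambda \tag{4}$$

for every $x$, and to construct a minimizing policy from (1). We assume that $h$ and $c$ are convex, that $h$ is coercive with polynomial growth, that $z_0\le z_1$ and $k_1\le k_0$, and that the mean capacity exceeds the mean demand; see (5)–(7). Thus the two-state Bellman equation gives the sharp upper bound for the optimal costs of all systems with the given range, mean and gap. The bound can be met without identifying the system.

Ohashi [11] solves the ergodic Bellman equation for a known demand chain on $\{1,\dots,d\}$, with $c=0$ and a capacity larger than $d$, and works out a two-state example. For known Markov models, the discounted problem is treated in [1], [8], [16], and the ergodic problem in [4], [14], [15]. The explicit solutions of Akella–Kumar [1] and Bielecki–Kumar [4] are for two states. The minimax approach to inventory goes back to Scarf [13]. Dynamic problems of this kind have been studied for martingale demand [17], [9], and for jump-diffusions with uncertain drift and intensity [2]. We know of no earlier minimax solution under a constraint on the spectral gap.

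The idea that two-state chains are extremal for a given gap is due to León and Perron [10], who used it to bound exponential moments of sums. Fan, Jiang and Sun [7] treat general chains, and Rao and Regev [12] obtain extremality for product moments. For comparisons of uncontrolled Markov-modulated queues under stochastic monotonicity, see [3]. In (4) the cost is incurred along a nonlinear feedback trajectory, and for a general feedback law $Y^*$ is not the worst case (Remark 5.4). Our method joins an inequality for order-preserving recursions driven by a Markov chain to a monotonicity property that comes from the optimality in (1).

In §2 we solve (1) by the usual vanishing discount argument, and in §3 we derive the monotonicity property. The inequality for recursions is proved in §4. Section 5 contains the proof of (4) and a discounted counterpart for a specified interval of initial levels. Explicit formulas are given in §6.

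## 2 Existence

The following assumptions are in force throughout:

$$h\ge0\text{ is convex, has polynomial growth, and } h(x)\to\infty\text{ as }|x|\to\infty; \tag{5}$$

$$c\ge0\text{ is convex and continuous on }[0,k_0]; \tag{6}$$

$$0\le z_0\le z_1,\qquad 0\le k_1\le k_0,\qquad 0<m:=\pi_0z_0+\pi_1z_1<\pi_0k_0+\pi_1k_1 . \tag{7}$$

We begin with a standard estimate, proved by the splitting argument used in [6].

**Lemma 2.1** *For $Y\in\mathcal D$, $\varepsilon>0$ and every integer $n\ge1$,*

$$P\Big(\Big|\int_0^t(Y(s)-\pi_1)\,ds\Big|>\varepsilon t\Big)=O(t^{-n})\qquad\text{as }t\to\infty .$$

**Proof.** Let $A_n(t)$ be the integral of $|E\prod_{i=1}^n(Y(t_i)-\pi_1)|$ over $0<t_1<\dots<t_n<t$. Split the product at the largest gap $t_{l+1}-t_l$. By the Markov property and (3), the covariance of the two factors is at most $e^{-\gamma(t_{l+1}-t_l)}$ in absolute value. Hence

$$A_n(t)\le\sum_{l=1}^{n-1}A_l(t)A_{n-l}(t)+C_nt,\qquad A_1=0 .$$

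Induction gives $A_n(t)=O(t^{n/2})$. Now apply Markov's inequality with exponent $2n$. ∎

For $\alpha>0$ put

$$J_\alpha(p,Y:x)=E\int_0^\infty e^{-\alpha t}\{h(x(t))+c(p(t))\}\,dt .$$

Let $u^\alpha_j(x)$ be the infimum of this cost for the chain $Y^*$ conditioned on $Y^*(0)=j$. To treat both criteria together, consider

$$\alpha v_j(x)+\lambda=H_j(w)+\gamma(\bar v(x)-v_j(x))+h(x)\qquad\text{for all }w\in\partial v_j(x). \tag{8}$$

Here $\alpha\ge0$, the functions $v_j$ are finite and convex, and $\partial$ denotes the subdifferential. We understand (1) as the case $\alpha=0$ of (8).

**Theorem 2.2** *For $\alpha>0$, the functions $v_j=u_j^\alpha$ are convex and satisfy (8) with $\lambda=0$.*

**Proof.** They are finite by (5). They are convex because (2) is linear and the costs are convex.

Dynamic programming over a time interval shrinking to zero gives the usual viscosity relations (cf. [16]). The equation holds wherever $v_j$ is differentiable. Moreover, since $v_j(y)\ge v_j(x)+w(y-x)$, the left side of (8) is at least the right side for every $w\in\partial v_j(x)$.

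Passing to the limit from points of differentiability, we get equality when $w$ is either one-sided derivative. Since $H_j$ is concave, the right side is at least the left side for $w$ between these two values. ∎

**Theorem 2.3** *Equation (1) has a solution $(v_0,v_1,\lambda)$ with $v_0,v_1$ convex, such that*

$$J(p,Y^*:x)\ge\lambda\qquad\text{for every policy }p\text{ and every }x. \tag{9}$$

**Proof.** We can steer the two-state system from $(x,j)$ to $(0,l)$ as follows. Produce nothing until the inventory is at most $-1$, and then produce at capacity until it is $0$. At that moment the chain is almost surely in a state $i$ with $k_i>z_i$. If $i\ne l$, hold the inventory at $0$ until the next jump.

By (7), Lemma 2.1 and the strong Markov property, the total duration $\tau>0$ has moments of all orders. The velocity is bounded, so (5) gives

$$u_j^\alpha(x)\le C(x)+E[e^{-\alpha\tau}]\,u^\alpha_l(0), \tag{10}$$

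with $C(x)$ independent of $\alpha$.

Take $x=0$ and $j=l=0$. Since $1-Ee^{-\alpha\tau}\ge\alpha E(1-e^{-\tau})$ for $\alpha\le1$, the numbers $\alpha u_0^\alpha(0)$ are bounded. By (10), $u_j^\alpha(x)-u_0^\alpha(0)$ is bounded above for each $x$, and $|u_1^\alpha(0)-u_0^\alpha(0)|$ is bounded. A lower bound follows from $u^\alpha_j(x)\ge2u^\alpha_j(0)-u^\alpha_j(-x)$.

By convexity, along a subsequence $\alpha\to0$,

$$u_j^\alpha-u_0^\alpha(0)\to v_j\quad\text{locally uniformly},\qquad \alpha u_0^\alpha(0)\to\lambda .$$

Let $w\in\partial v_j(x)$, and let $x_\alpha$ minimize $u_j^\alpha(y)-wy+(y-x)^2$ over $y$. Then $x_\alpha\to x$ and $w-2(x_\alpha-x)\in\partial u^\alpha_j(x_\alpha)$. Thus (8) passes to the limit.

Finally, $\alpha J_\alpha(p,Y^*:x)\ge\alpha\sum_j\pi_ju_j^\alpha(x)$, and the right side tends to $\lambda$ along the subsequence. The Abelian inequality $\limsup_{\alpha\to0}\alpha J_\alpha\le J$ gives (9). ∎

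## 3 Properties

In this section $\alpha\ge0$. The triple $(v_0,v_1,\lambda)$ is the solution in Theorem 2.2 if $\alpha>0$, and the solution in Theorem 2.3 if $\alpha=0$.

The velocities $p-z_j$ that attain the minimum in $H_j(w)$ form a compact interval, which is the superdifferential of $H_j$ at $w$. Let $\sigma_j(w)$ be its point nearest to $0$. Each $\sigma_j$ is nonincreasing, and

$$\sigma_1(w)\le\sigma_0(w). \tag{11}$$

Indeed, the endpoints of the interval of minimizing $p$ for $j=1$ are those for $j=0$ truncated at $k_1$, and $z_1\ge z_0$.

Define

$$w_j(x)=v_j'(x+),\qquad q_j(x)=\sigma_j(w_j(x)),\qquad Q_j(x)=[q_j(x+),q_j(x-)] .$$

The function $q_j$ is nonincreasing. We also note that

$$q_j(x)=0\quad\text{if }v_j\text{ is not differentiable at }x,\text{ or if }0\in Q_j(x). \tag{12}$$

In the first case (8) makes the concave function $H_j$ constant, and hence maximal, on the nondegenerate interval $\partial v_j(x)$. So $0$ is a supergradient at $w_j(x)$. If instead $v_j$ is differentiable at $x$, then $q_j(x\pm)$ are supergradients at $w_j(x)$, and so is every point of $Q_j(x)$.

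Our feedback law interpolates linearly between the two-state velocities:

$$\dot x(t)\in(1-Y(t))\,Q_0(x(t))+Y(t)\,Q_1(x(t)),\qquad x(0)=x. \tag{13}$$

**Lemma 3.1** *For every measurable path $Y:[0,T]\to[0,1]$, inclusion (13) has a unique Lipschitz solution. If paths $Y_n$ converge to $Y$ weakly\* in $L^\infty$, their solutions converge uniformly.*

*For $Y\equiv j\in\{0,1\}$, the solution $x(t)=\varphi_j^t(x)$ is nondecreasing in $x$, and for almost every $t$,*

$$\dot x(t)=q_j(x(t)),\qquad \frac d{dt}v_l(x(t))=w_l(x(t))\,q_j(x(t)),\quad l=0,1. \tag{14}$$

**Proof.** By monotonicity, the distance between two solutions is nonincreasing. This gives uniqueness and preservation of order.

Put $\Phi_j(x)=-\int_0^xq_j$ and $\Phi_y=(1-y)\Phi_0+y\Phi_1$. These functions are convex and Lipschitz, and (13) reads $-\dot x\in\partial\Phi_{Y(t)}(x)$. The gradient flow of a finite convex function exists for all positive times [5, Theorem 3.1]. Hence (13) is solvable for step functions $Y$.

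For a Lipschitz path, the inclusion is equivalent to

$$\tfrac12(x(t)-\xi)^2-\tfrac12(x(s)-\xi)^2\le\int_s^t\{\Phi_{Y(r)}(\xi)-\Phi_{Y(r)}(x(r))\}\,dr\qquad(s<t,\ \xi\in\mathbb R).$$

The integrand is affine in $Y(r)$. The inequality is therefore preserved under weak\* convergence of $Y$ together with uniform convergence of $x$. The solutions have a common Lipschitz constant, so the Ascoli–Arzelà theorem and uniqueness give both existence and continuous dependence.

Let $S$ be the countable set where $q_j$ is discontinuous or one of $v_0,v_1$ is not differentiable. At almost every $t$ with $x(t)\notin S$, (14) is clear. At almost every $t$ with $x(t)\in S$ we have $\dot x(t)=0$, and all terms in (14) vanish by (12). ∎

Since $Q_j\subset[-z_j,k_j-z_j]$, the rate $p^*(t)=\dot x(t)+z(t)$ given by (13) lies in $[0,k(t)]$. By Lemma 3.1 it defines a policy, which does not depend on the law of $Y$.

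Set $U=v_0-v_1$ and $\beta=\alpha+\gamma$. Subtracting the two equations (8) gives

$$\beta U=H_0(w_0)-H_1(w_1). \tag{15}$$

For $x<\hat x$ we write $w_j,q_j$ for the values at $x$, and $\hat w_j,\hat q_j$ for those at $\hat x$. Then $\hat w_j\ge w_j$, and concavity of $H_j$ gives

$$\hat q_j(\hat w_j-w_j)\le H_j(\hat w_j)-H_j(w_j)\le q_j(\hat w_j-w_j). \tag{16}$$

**Lemma 3.2** *The set*

$$I_\alpha=\{x:\ q_1(x)\le0\le q_0(x)\}$$

*is a closed interval, invariant under both flows, and $\varphi_1^t(x)\le x\le\varphi_0^t(x)$ on it. The interval $I_0$ is not empty.*

**Proof.** Each of the sets $\{q_0\ge0\}$ and $\{q_1\le0\}$ is empty, a half-line, or $\mathbb R$. The first extends to the left and the second to the right. At a finite endpoint the corresponding $q_j$ vanishes, by (12). Hence both sets are closed, and that endpoint is a rest point of $\varphi^t_j$.

A trajectory of $\varphi_0^t$ starting in $I_\alpha$ therefore stays in $\{q_0\ge0\}$. It moves to the right, so it also stays in $\{q_1\le0\}$. The argument for $\varphi_1^t$ is symmetric.

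The complement of the union of the two sets is the open interval $\{q_0<0<q_1\}$. On it $U$ is nonincreasing by (15) and (16), so $w_0\le w_1$. By (11),

$$q_0=\sigma_0(w_0)\ge\sigma_0(w_1)\ge\sigma_1(w_1)=q_1$$

there. Hence this interval is empty, and the two closed sets cover $\mathbb R$.

Let $\alpha=0$. If the sets were disjoint, one of them would be empty. Then $q_0,q_1$ would both be nonpositive everywhere, or both nonnegative everywhere. By (16), the function

$$\lambda-h=\pi_0H_0(w_0)+\pi_1H_1(w_1) \tag{17}$$

would be monotone, contrary to (5). ∎

The next lemma is the consequence of optimality on which the comparison rests.

**Lemma 3.3** *On $I_\alpha$, the functions $U$ and $U-e^{-\beta t}\,U\circ\varphi_j^t$ are nondecreasing, for $j=0,1$ and $t\ge0$.*

**Proof.** Let $x<\hat x$ belong to $I_\alpha$. By (15) and (16),

$$\beta(U(\hat x)-U(x))\ge\hat q_0(\hat w_0-w_0)+(-q_1)(\hat w_1-w_1). \tag{18}$$

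Both terms on the right are nonnegative. Thus $U$ is nondecreasing on $I_\alpha$. In particular $w_0\ge w_1$ and $v_0'(\hat x-)\ge v_1'(\hat x-)$.

Put $\Gamma_j=\beta U-q_j(w_0-w_1)$. Keeping only the first term in (18), we obtain

$$\Gamma_0(\hat x)-\Gamma_0(x)\ge\hat q_0(\hat w_1-w_1)+(q_0-\hat q_0)(w_0-w_1)\ge0 .$$

Keeping only the second term, we obtain

$$\Gamma_1(\hat x)-\Gamma_1(x)\ge(-q_1)(\hat w_0-w_0)+(q_1-\hat q_1)(\hat w_0-\hat w_1).$$

The last product vanishes if $\hat q_1=q_1$. Otherwise $\hat q_1<0$, so $v_1$ is differentiable at $\hat x$ by (12), and

$$\hat w_1=v_1'(\hat x-)\le v_0'(\hat x-)\le\hat w_0 .$$

Thus $\Gamma_0$ and $\Gamma_1$ are both nondecreasing on $I_\alpha$. By (14),

$$U(x)-e^{-\beta t}U(\varphi_j^t(x))=\int_0^te^{-\beta s}\,\Gamma_j(\varphi_j^s(x))\,ds .$$

Each $\varphi_j^s$ is nondecreasing and maps $I_\alpha$ into itself, and the assertion follows. ∎

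## 4 A comparison inequality

Let $Z_1,\dots,Z_N$ be a Markov chain on arbitrary state spaces. Define

$$T_n:L^2(Z_n)\to L^2(Z_{n+1}),\qquad T_ng=E[g\mid Z_{n+1}],$$

and suppose that, for some $0<\rho<1$,

$$\|T_ng\|\le\rho\|g\|\qquad\text{whenever }Eg=0. \tag{19}$$

Let $B_n\in\{0,1\}$ be a function of $Z_n$ with $P(B_n=1)=\pi_1$.

**Theorem 4.1** *Let $I$ be an interval, and let $\varphi_0,\varphi_1:I\to I$ be nondecreasing with $\varphi_1\le\varphi_0$. Let $U_1,\dots,U_N$ be real functions on $I$ such that $U_N=0$ and*

$$U_n-\rho\,U_{n+1}\circ\varphi_j\ \text{ is nondecreasing for } n<N,\ j=0,1. \tag{20}$$

*Fix $X_0\in I$ and put $X_n=\varphi_{B_n}(X_{n-1})$. Then*

$$\sum_{n=1}^{N-1}E\big[U_n(X_n)\,\{B_{n+1}-\rho B_n-(1-\rho)\pi_1\}\big]\ge0. \tag{21}$$

If $(B_n)$ is itself the two-state chain with second eigenvalue $\rho$, every term in (21) is zero. The theorem thus fixes the sign of the total error made by forecasting with the two-state model.

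**Proof.** By backward induction, every $U_n$ is nondecreasing. Put $\chi_n=1-B_n$, so that $E\chi_n=\|\chi_n\|^2=\pi_0$. We must show that

$$S:=\sum_{n=1}^{N-1}E\big[U_n(X_n)\{\chi_{n+1}-\rho\chi_n-(1-\rho)\pi_0\}\big]\le0 .$$

*Step 1. Decomposition.* We use a splitting familiar from the study of expander walks (see [12]):

$$T_ng=\rho R_ng+(1-\rho)Eg,\qquad R_ng:=Eg+\rho^{-1}T_n(g-Eg).$$

The two terms in $R_ng$ are orthogonal. Hence $\|R_n\|\le1$ by (19), and $R_n1=1$. The operator $R_n$ need not preserve positivity.

For $0\le s<N$ and $y\in I$, define finitely supported vector measures on $I$ by

$$\nu_s=1\cdot\delta_y,\qquad \mu_{n+1}=\chi_{n+1}\,\nu_n\circ\varphi_0^{-1}+(1-\chi_{n+1})\,\nu_n\circ\varphi_1^{-1},\qquad \nu_n=R_n\mu_n\quad(n>s). \tag{22}$$

Here $\mu_n$ takes values in $L^2(Z_n)$, and $\nu_n$ takes values in $L^2(Z_{n+1})$. Each has the constant function $1$ as its total mass. We add superscripts $s,y$ when needed.

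Let $M_n=P(X_n\in\cdot\mid Z_n)$. The Markov property gives

$$P(X_n\in\cdot\mid Z_{n+1})=T_nM_n=\rho R_nM_n+(1-\rho)\sum_yP(X_n=y)\,\nu_n^{n,y}. \tag{23}$$

The measure $M_{n+1}$ is obtained from (23) by the same operation that takes $\nu_n$ to $\mu_{n+1}$ in (22). Since $M_1=\mu_1^{0,X_0}$, induction yields

$$M_n=\sum_{s=0}^{n-1}\kappa_s\,\rho^{\,n-1-s}\sum_yP(X_s=y)\,\mu_n^{s,y},$$

where $\kappa_0=1$ and $\kappa_s=1-\rho$ for $s\ge1$.

By (23), the $n$th term of $S$ is

$$\rho\Big\{\Big\langle\chi_{n+1},R_n\!\int U_n\,dM_n\Big\rangle-\Big\langle\chi_n,\int U_n\,dM_n\Big\rangle\Big\}.$$

Consequently

$$S=\sum_{s=0}^{N-2}\kappa_s\sum_yP(X_s=y)\sum_{n=s+1}^{N-1}\rho^{\,n-s}d_n^{s,y},$$

where

$$d_n=\Big\langle\chi_{n+1},\int U_n\,d\nu_n\Big\rangle-\Big\langle\chi_n,\int U_n\,d\mu_n\Big\rangle .$$

The outer weights are nonnegative. It suffices to prove, for fixed $s$ and $y$, that

$$\sum_{n=s+1}^{N-1}\rho^{\,n-s}d_n\le0. \tag{24}$$

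*Step 2. The effect of $R_n$.* Define

$$l_s=r_s=y,\qquad l_{n+1}=\varphi_1(l_n),\qquad r_{n+1}=\varphi_0(r_n).$$

The hypotheses on $\varphi_0,\varphi_1$ show that $\mu_n$ and $\nu_n$ are supported in $[l_n,r_n]$. Introduce the energies

$$a_n=\int_{U_n(l_n)}^{U_n(r_n)}\|\mu_n\{U_n>t\}-\chi_n\|^2dt,\qquad b_n=\int_{U_n(l_n)}^{U_n(r_n)}\|\nu_n\{U_n>t\}-\chi_{n+1}\|^2dt .$$

We have

$$\int U_n\,d\mu_n=U_n(l_n)+\int_{U_n(l_n)}^{U_n(r_n)}\mu_n\{U_n>t\}\,dt,$$

and likewise for $\nu_n$. The constant terms cancel in $d_n$, because $E\chi_n=E\chi_{n+1}$. Expanding the squares and using $\|\chi_n\|=\|\chi_{n+1}\|$, we get

$$a_n-b_n=2d_n+\int_{U_n(l_n)}^{U_n(r_n)}\big(\|\mu_n\{U_n>t\}\|^2-\|R_n\mu_n\{U_n>t\}\|^2\big)dt\ \ge\ 2d_n. \tag{25}$$

*Step 3. The effect of the maps.* For a nondecreasing function $V$, put

$$\mathcal E_{n,0}(V)=\int_{V(l_n)}^{V(r_n)}\|\chi_{n+1}(\nu_n\{V>t\}-1)\|^2dt,$$

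$$\mathcal E_{n,1}(V)=\int_{V(l_n)}^{V(r_n)}\|(1-\chi_{n+1})\,\nu_n\{V>t\}\|^2dt .$$

List the support of $\nu_n$, together with $l_n$ and $r_n$, as $y_1<y_2<\cdots$. Each functional has the form $\sum_ie_i(V(y_{i+1})-V(y_i))$, with coefficients $e_i\ge0$ independent of $V$. Therefore (20) implies

$$\rho\,\mathcal E_{n,j}(U_{n+1}\circ\varphi_j)\le\mathcal E_{n,j}(U_n),\qquad j=0,1. \tag{26}$$

Since $\chi_{n+1}$ is an indicator, $b_n=\mathcal E_{n,0}(U_n)+\mathcal E_{n,1}(U_n)$. By (22), the integrand of $a_{n+1}$ is

$$\|\chi_{n+1}(\nu_n\{U_{n+1}\circ\varphi_0>t\}-1)\|^2+\|(1-\chi_{n+1})\,\nu_n\{U_{n+1}\circ\varphi_1>t\}\|^2,$$

and $t$ runs from $U_{n+1}(\varphi_1(l_n))$ to $U_{n+1}(\varphi_0(r_n))$. The first term vanishes for $t<U_{n+1}(\varphi_0(l_n))$, since $\nu_n$ has total mass $1$. The second vanishes for $t\ge U_{n+1}(\varphi_1(r_n))$. Hence

$$a_{n+1}=\mathcal E_{n,0}(U_{n+1}\circ\varphi_0)+\mathcal E_{n,1}(U_{n+1}\circ\varphi_1).$$

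For $n=s$ this gives $a_{s+1}=0$, because $l_s=r_s$. For $n>s$, together with (26), it gives $\rho a_{n+1}\le b_n$. Also $a_N=0$, because $U_N=0$. Now (25) yields

$$2\sum_{n=s+1}^{N-1}\rho^{\,n-s}d_n\le\sum_{n=s+1}^{N-1}\rho^{\,n-s}(a_n-\rho a_{n+1})=\rho a_{s+1}-\rho^{N-s}a_N=0 .$$

This proves (24). ∎

## 5 An application to ergodic control

We first obtain an estimate on a finite horizon.

**Lemma 5.1** *Let $\alpha\ge0$, $x\in I_\alpha$ and $Y\in\mathcal D$. Then the solution of (13) and its production rate $p^*$ satisfy*

$$E\int_0^Te^{-\alpha t}\{h(x(t))+c(p^*(t))-\lambda\}\,dt+e^{-\alpha T}E\min_jv_j(x(T))\le\bar v(x). \tag{27}$$

**Proof.** Put $\varepsilon=T/N$, $t_n=n\varepsilon$ and $\rho=e^{-\gamma\varepsilon}$. Take independent uniform variables $\xi_n$ on $(0,1)$, independent of $Z$, and set

$$Z_n=(Z(t_n),\xi_n),\qquad B_n=1\{\xi_n<Y(t_n)\}.$$

Then $(Z_n)$ is a Markov chain, $P(B_n=1)=\pi_1$, and (3) implies (19).

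Let $Y^\varepsilon=B_n$ on $[t_{n-1},t_n)$. Let $x^\varepsilon$ and $p^\varepsilon$ be the trajectory and production rate given by (13) for this path. Then

$$X_n:=x^\varepsilon(t_n)=\varphi^\varepsilon_{B_n}(X_{n-1}).$$

All these trajectories lie in a fixed bounded set.

Along $t\mapsto\varphi_j^t(y)$, equations (8) and (14) give

$$v_j(y)=\int_0^\varepsilon e^{-\beta t}\{h+c(z_j+q_j)-\lambda+\gamma\bar v\}\,dt+e^{-\beta\varepsilon}v_j(\varphi_j^\varepsilon(y)).$$

Since $\bar v$ is locally Lipschitz, it follows that

$$\int_0^\varepsilon e^{-\alpha t}\{h+c(z_j+q_j)-\lambda\}\,dt=v_j(y)-e^{-\alpha\varepsilon}[\rho v_j+(1-\rho)\bar v](\varphi_j^\varepsilon(y))+O(\varepsilon^2),$$

uniformly for bounded $y$. Take $j=B_n$ and $y=X_{n-1}$, multiply by $e^{-\alpha t_{n-1}}$, and sum over $n$. Using $v_j=v_0-jU$ and $\bar v=v_0-\pi_1U$, we find

$$\begin{aligned}
&\int_0^Te^{-\alpha t}\{h(x^\varepsilon)+c(p^\varepsilon)-\lambda\}\,dt+e^{-\alpha T}[\rho v_{B_N}+(1-\rho)\bar v](X_N)\\
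&\qquad=v_{B_1}(x)-\sum_{n=1}^{N-1}e^{-\alpha t_n}U(X_n)\{B_{n+1}-\rho B_n-(1-\rho)\pi_1\}+O(\varepsilon).
\end{aligned}$$

Apply Theorem 4.1 with $I=I_\alpha$, $\varphi_j=\varphi_j^\varepsilon$, $U_n=e^{-\alpha t_n}U$ for $n<N$, and $U_N=0$. Its hypotheses hold by Lemmas 3.2 and 3.3. The last sum therefore has nonnegative expectation. Since $Ev_{B_1}(x)=\bar v(x)$, inequality (27) holds for $(x^\varepsilon,p^\varepsilon)$ up to an error $O(\varepsilon)$.

It remains to let $N\to\infty$ through the powers of $2$. Given $Z$, the partial sums of $\varepsilon(B_n-Y(t_n))$ form a martingale with variance at most $\varepsilon T$. By Kolmogorov's inequality and the Borel–Cantelli lemma, they tend to $0$ uniformly, almost surely. As $Y$ is right-continuous, $Y^\varepsilon\to Y$ weakly\* almost surely.

By Lemma 3.1, $x^\varepsilon\to x$ uniformly. By (2), $p^\varepsilon\to p^*$ weakly\*. The convex functional $\int_0^Te^{-\alpha t}c(p(t))\,dt$ is weakly lower semicontinuous, and all terms are uniformly bounded. Fatou's lemma gives (27). ∎

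For $\alpha=0$ we extend the policy $p^*$ to initial levels $x\notin I_0$. Let $x^\circ(t)$ solve (13) from the point of $I_0$ nearest to $x$, and let $p^\circ$ be its production rate. Produce at capacity while $x(t)<x^\circ(t)$, produce nothing while $x(t)>x^\circ(t)$, and use $p^\circ$ once the two paths have met.

**Theorem 5.2** *Assume (5), (6) and (7). Let $(v_0,v_1,\lambda)$ be the solution of (1) in Theorem 2.3, and let $p^*$ be the associated policy. For every $x\in\mathbb R$, every $Y\in\mathcal D$ and every policy $p$,*

$$J(p^*,Y:x)\ \le\ \lambda\ =\ J(p^*,Y^*:x)\ \le\ J(p,Y^*:x).$$

*In particular, (4) holds.*

**Proof.** In view of (9) and $Y^*\in\mathcal D$, only the first inequality needs proof.

Let $x\in I_0$, and let $\Theta_T$ be the expected cost on $[0,T]$, which is finite. By convexity and (5),

$$\min_jv_j(y)\ge-C(1+|y|),\qquad |y|\le C(1+h(y)).$$

The velocity is bounded, so $x(T)^2\le x^2+C\int_0^T|x(t)|\,dt$. Hence (27) gives

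$$\Theta_T\le\lambda T+C(1+T+\Theta_T)^{1/2},$$

and so $\limsup\Theta_T/T\le\lambda$.

Next let $x$ lie to the left of $I_0$. Until the paths meet,

$$x(t)=\tilde x(t):=x+\int_0^t(k(s)-z(s))\,ds<x^\circ(t).$$

Put $\delta=\pi_0k_0+\pi_1k_1-m>0$ and $G_t=\{\tilde x(t)\ge\delta t/2\}$. By Lemma 2.1 and polynomial growth, the complement of $G_t$ contributes $o(1)$ to the expected running cost at time $t$.

Suppose that $t$ is large, that $G_t$ occurs, and that the paths have not met. Then

$$h(\delta t/2)\le h(x(t))\le h(x^\circ(t)).$$

Since $c$ is bounded and $h(\delta t/2)\to\infty$, we also have $c(p^*(t))\le o(1)\,h(x^\circ(t))$ on this event. After the paths meet, their costs agree. Therefore

$$E\{h(x(t))+c(p^*(t))\}\le(1+o(1))\,E\{h(x^\circ(t))+c(p^\circ(t))\}+o(1),$$

and the first case gives $J(p^*,Y:x)\le\lambda$.

If $x$ lies to the right of $I_0$, argue in the same way with $\tilde x(t)=x-\int_0^tz(s)\,ds$ and $G_t=\{\tilde x(t)\le-mt/2\}$. ∎

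The discounted problem also has a saddle point, provided that the initial level lies in $I_\alpha$.

**Theorem 5.3** *Assume (5), (6) and (7). Let $\alpha>0$, and form (13) and $I_\alpha$ from $v_j=u_j^\alpha$. For every $x\in I_\alpha$, every $Y\in\mathcal D$ and every policy $p$,*

$$J_\alpha(p^*,Y:x)\le\pi_0u_0^\alpha(x)+\pi_1u_1^\alpha(x)\le J_\alpha(p,Y^*:x).$$

**Proof.** Here $\lambda=0$ and $v_j\ge0$, so the first inequality follows on letting $T\to\infty$ in (27). The second follows from the definition of $u_j^\alpha$. ∎

**Remark 5.4** For a feedback law that is not optimal, $Y^*$ need not be the worst case, even if the cost is a convex functional of the demand path. Take $k_0=k_1=k$, $h(x)=x^2$, $c(p)=(p-m)^2$ and $x(0)=0$, and use

$$p=m-x+2(z-m).$$

This law is admissible when $0<3(z_1-z_0)\le\min\{m,k-m\}$. The two-state chain with $\gamma$ replaced by $\gamma'\ge\gamma$ belongs to $\mathcal D$. Solving $\dot x=-x+(z-m)$ shows that its cost is

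$$\pi_0\pi_1(z_1-z_0)^2\Big(4-\frac2{1+\gamma'}\Big),$$

which increases strictly with $\gamma'$.

## 6 An Example

We take a reliable machine with no production cost, as in [11], but let the peak demand exceed the capacity:

$$c=0,\qquad k_0=k_1=k,\qquad 0\le z_0=a<m<k<b=z_1 .$$

The class $\mathcal D$ then includes every stationary demand chain with values in $[a,b]$, mean $m$ and gap at least $\gamma$. Put

$$\omega=\frac{m-a}{k-a},\qquad \eta=\frac{\gamma(k-m)}{(b-k)(k-a)},$$

$$G(\theta)=(1-\omega)h(\theta)+\omega\int_0^\infty h(\theta-y)\,\eta e^{-\eta y}\,dy .$$

**Theorem 6.1** *For these data and any $h$ satisfying (5), the function $G$ has a unique minimizer $\theta$, and the minimax value is $\lambda=G(\theta)$. For $x\le\theta$, the policy $p^*$ is the hedging point rule*

$$p^*(t)=\begin{cases}k&\text{if }x(t)<\theta,\\ \min\{z(t),k\}&\text{if }x(t)=\theta.\end{cases} \tag{28}$$

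**Proof.** Define $\theta=\inf\{x:w_0(x)\ge0\}$. We have $q_1\le k-b<0$ everywhere. For $x<\theta$ we have $q_0=k-a$, so $x\in I_0$. Lemma 3.3 then gives $w_1\le w_0<0$, and hence $q_1=k-b$. For $x>\theta$ we have $q_0\le0$.

If $\theta=-\infty$, then (16) and (17) make $h$ monotone. If $\theta=+\infty$, then $w_0,w_1$ are bounded on $[0,\infty)$, and so is $h$ by (17). Both contradict (5). Thus $\theta$ is finite and belongs to $I_0$.

At $\theta$, the right side of (13) is an interval with upper endpoint $k-z(t)$ and a nonpositive lower endpoint. It therefore contains $\min\{0,k-z(t)\}$. Thus the trajectory of (28) solves (13).

Now use rule (28) with an arbitrary level $\theta'$, starting from $\theta'$. The shortfall is

$$\theta'-x(t)=\sup_{0\le s\le t}\int_s^t(z(r)-k)\,dr .$$

For $Y=Y^*$ it increases in law to the stationary content $W^*$ of a two-state fluid queue. This law is the classical one used in [4]:

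$$P(W^*>y)=\omega e^{-\eta y},\qquad y\ge0 .$$

The average cost is therefore $G(\theta')$. Theorem 5.2 gives $G(\theta)=\lambda\le G(\theta')$.

If the convex function $G$ were constant on a nondegenerate interval $[\theta_1,\theta_2]$, then $h$ would be affine on $(-\infty,\theta_2]$. Its slope there would be negative by (5), and $G$ would have the same slope. Hence the minimizer is unique. ∎

For $h(x)=c^+\max\{x,0\}+c^-\max\{-x,0\}$ with $c^\pm>0$, minimizing $G$ gives

$$(\theta,\lambda)=\Big(0,\ \frac{c^-\omega}{\eta}\Big)\qquad\text{if }\ \omega(c^++c^-)\le c^+,$$

and otherwise

$$\theta=\frac1\eta\log\frac{\omega(c^++c^-)}{c^+},\qquad \lambda=c^+\Big(\theta+\frac{b-k}{\gamma}\Big).$$

These have the form of the Bielecki–Kumar formulas [4]. By Theorem 6.1 they are the best possible guarantee over the whole class $\mathcal D$.

For $h(x)=x^2$ we obtain

$$\theta=\frac{(m-a)(b-k)}{\gamma(k-m)},\qquad \lambda=\frac{(m-a)(2k-a-m)(b-k)^2}{\gamma^2(k-m)^2}.$$

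The example in [11] has $h(x)=x^2$, $a=1$, $b=2$, $m=3/2$ and $\gamma=2$. If its capacity is lowered to $k=7/4$, then $\theta=1/4$ and $\lambda=1/8$. Hedging at $1/4$ costs at most $1/8$ for every stationary Markov-modulated demand in $[1,2]$ with mean $3/2$ and gap at least $2$, and no policy can guarantee less.
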